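# The Value of a Recorded Trajectory in Adversarial Online Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of an unknown stable linear system with adversarial disturbances and convex Lipschitz costs, when the learner is handed one recorded input-state trajectory. Against accumulated disturbance-action controllers, a clean and persistently exciting record is known to give $\tilde O(\sqrt T)$ regret, while $\tilde O(T^{2/3})$ is attainable with no record. We determine the minimax expected regret for every record, clean or perturbed, that is explained by a system satisfying the prior bounds with a margin. For bounded inputs, disturbances fixed in advance, and costs that may react to the inputs, it equals

$$\sqrt{dT}+\max_k\min\{\sigma_kT,\ (kT)^{2/3}\}$$

up to logarithms and dimension-free factors. Here $d$ is the smallest of the state dimension, the input dimension and $T$, and the $\sigma_k$ measure the reachable state-input directions that the record misses. In particular, a fixed clean record of a controllable system gives the rate $\sqrt T$ if it identifies the system, and $T^{2/3}$ otherwise. The formula also holds for oblivious costs when there are at least three inputs and the input matrix has its smallest singular value bounded below.

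## 1 Introduction

Data-driven control replaces a model by a recorded trajectory. Its justification is the fundamental lemma [2], by which a noise-free and persistently exciting trajectory of a controllable system represents all trajectories of a given length. Real records are often short, noisy, or collected in closed loop. They then reveal only part of the system, and one would like to know what that part is worth.

We ask this question for adversarial online control, where disturbances and convex costs are arbitrary and performance is measured by regret. The regret is $\tilde O(\sqrt T)$ when the model is known [3], and explore-then-commit gives $\tilde O(T^{2/3})$ when it is not [4, 5]. With Gaussian noise and oblivious costs, $\tilde O(\sqrt T)$ is possible without a model [6]. Liu and Chen [1] connected the adversarial problem to the fundamental lemma. They obtain $\tilde O(\sqrt T)$ regret from a clean trajectory that is persistently exciting of order $L+2n$, where $L$ is the controller memory. Without one, they estimate such a trajectory and obtain $\tilde O(T^{2/3})$. The records between these two extremes are not covered.

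The theory of data informativity does treat arbitrary records, but for offline tasks. It shows that stabilization can succeed without identification, whereas exact LQR design essentially cannot [7]. It also covers noisy data [8] and shortest experiments [9, 10, 11]. Instance-wise regret lower bounds are known for stochastic LQR [12, 13], where a recent identifiability criterion separates logarithmic from square-root regret [14]. We know of no lower bound for adversarial online control that depends on the record. This leaves the following question.

*Given an arbitrary recorded trajectory, what is the smallest regret that an algorithm holding it can guarantee?*

We answer it for stable systems, bounded inputs, and disturbances fixed in advance. The contributions are as follows.

First, when costs may react to the inputs, we show that the singular values of one explicit matrix determine the minimax regret (Theorem 2). The result holds at every horizon and for every record satisfying a margin condition. The gap between the bounds does not depend on the dimensions, on the length of the record, or on controllability.

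Second, we deduce how far the data requirement of [1] can be relaxed. For a fixed controllable system, it can be weakened to a rank condition and no further: one missing direction restores the rate $T^{2/3}$ (Theorem 1). At a finite horizon, however, $O(m\log T)$ clean samples suffice for the known-model rate, however large the state dimension. We also find the trade-offs of regret against record length and against noise (Corollaries 1 and 2).

Third, under an actuation condition, we prove the same lower bound for oblivious costs (Theorem 3).

The upper bound adapts the methods of [1, 4, 5], and the main contribution is the lower bound. It uses Assouad's hypercube method [16], as is customary for linear bandits [17]. Perturbing a system in directions that the available data cannot see is the idea behind [7, 12]. The oblivious case uses the multi-scale random walk of Dekel, Ding, Koren and Peres [15]. The new difficulty is that the plant and the record are both given, so the hard instances must be built from whatever freedom they leave.

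Section 2 formulates the problem and Section 3 treats a fixed clean record. Section 4 gives the algorithm and Section 5 the main theorem. Section 6 covers oblivious costs, and Section 7 concludes.

*Notations.* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_i(\cdot)$ is the $i$-th largest singular value. We write $(x;u)$ for vertical stacking and $*$ for convolution. Inputs and disturbances vanish at negative times. A quantity is *moderate* if it is bounded by a universal polynomial in $\log T$ and the parameters $b,\tau,1/\mu,L,U$ of Section 2. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide only moderate factors.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

The learner controls one run, of length $T\ge3$ and without resets, of

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\quad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m .$$

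After playing $u_t$, it observes $x_{t+1}$ and the function $c_t$, and pays $c_t(u_t,x_t)$.

**Assumption 1.** $\|A\|\le\rho<1$ and $\|B\|\le b$, with $b\ge1$. We put $\tau=1/(1-\rho)$.

**Assumption 2.** $\|w_t\|\le1$, and the sequence $w$ is fixed before the run.

**Assumption 3.** Each $c_t$ is nonnegative, convex and differentiable, with $\|\nabla c_t\|\le1$.

Costs are *reactive* if $c_t$ may be selected after seeing $u_0,\dots,u_t$. They are *oblivious* if they are fixed before the run.

The reference class is the accumulated disturbance-action class of [1]. Let $\boldsymbol w_t=\sum_{i=0}^tA^iw_{t-i}$. The policy $M=(M^{(1)},\dots,M^{(L)})$ plays $u_t^M=\sum_{i=1}^LM^{(i)}\boldsymbol w_{t-i}$ and generates states $x_t^M$. With $\mathbb M=\{M:\|M^{(i)}\|\le1\text{ for all }i\}$, the regret on the realized cost functions is

$$\mathtt{rgt}_T=\sum_{t<T}c_t(u_t,x_t)-\min_{M\in\mathbb M}\sum_{t<T}c_t(u_t^M,x_t^M).$$

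**Assumption 4.** $L\ge2$, and the learner's inputs satisfy $\|u_t\|\le U$, where $U\ge L\tau$.

Every reference policy respects this limit. The algorithms of [1] use bounded inputs, although no limit is imposed there. Our lower bounds rely on it, because the price of a probe is linear in its amplitude while its information is quadratic.

### 2.2 Systems Consistent with a Record

A record $\mathcal D$ consists of a noise level $\delta\ge0$ and the matrices

$$Z=\begin{bmatrix}x_0^d&\cdots&x_{N-1}^d\\u_0^d&\cdots&u_{N-1}^d\end{bmatrix},\qquad X_+=\begin{bmatrix}x_1^d&\cdots&x_N^d\end{bmatrix}.$$

It is *clean* if $\delta=0$. Following [7, 8], let $\Sigma_{\mathcal D}$ be the set of $\Theta=[A\ B]$ that satisfy Assumption 1 and $\|X_+-\Theta Z\|\le\delta$.

**Definition 2.1.** The minimax regret of the record is

$$\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{\Theta\in\Sigma_{\mathcal D}}\ \sup_{w,\ c}\ \mathbb E\,\mathtt{rgt}_T ,$$

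where algorithms are randomized and know $\mathcal D$, and costs are reactive. For oblivious costs we write $\mathcal R_T^{\rm obl}$, so $\mathcal R_T^{\rm obl}\le\mathcal R_T$.

**Assumption 5.** There are $\Theta_0=[A_0\ B_0]$ and $\mu\in(0,1)$ with $\|A_0\|\le\rho-\mu$, $\|B_0\|\le b-\mu$ and $\|X_+-\Theta_0Z\|\le(1-\mu)\delta$.

For a clean record, this holds whenever the generating system satisfies Assumption 1 strictly. Any such $\Theta_0$ may be used below, and finding one is a convex problem.

Let $F_0=(0;I_m)$ and $F_j=(A_0^{j-1}B_0;0)$ for $j\ge1$. With $W$ the controllability Gramian of $\Theta_0$, set

$$\Gamma=\sum_{j\ge0}F_jF_j^\top=\operatorname{diag}(W,I_m),\qquad P=(I+\delta^{-2}ZZ^\top)^{-1/2}.$$

For $\delta=0$, let $P$ be the orthogonal projector onto $(\operatorname{im}Z)^\perp$.

**Definition 2.2.** The *residual spectrum* of the record is $\sigma_k=\sigma_k(P\Gamma^{1/2})$, with $\sigma_k=0$ for $k>n+m$. We put

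$$\Lambda_k=\min\{\sigma_kT,(kT)^{2/3}\},\qquad d=\min\{m,n,T\}.$$

**Lemma 2.1.** Every $\Theta\in\Sigma_{\mathcal D}$ equals $\Theta_0+\Xi P$ with $\|\Xi\|\le5b$. Conversely, $\Theta_0+\Xi P\in\Sigma_{\mathcal D}$ whenever $\|\Xi\|\le\mu$.

*Proof.* The difference $D=\Theta-\Theta_0$ satisfies $\|D\|\le4b$ and $\|DZ\|\le2\delta$. If $\delta=0$, take $\Xi=D$. Otherwise take $\Xi=DP^{-1}$, for which $\|\Xi\|^2\le\|D\|^2+\delta^{-2}\|DZ\|^2\le20b^2$. The converse follows from $\|P\|\le1$ and $\|PZ\|\le\delta$. ∎

Throughout, $h=\lceil2\tau\log(4b\tau T)\rceil\ge\max\{5,4\tau\}$. Since $\rho e^{1/h}\le e^{-1/(2\tau)}\le1-1/(3\tau)$,

$$\sum_{j\ge1}e^{j/h}\rho^{j-1}\le4\tau\le h,\qquad b\sum_{j>h}e^{j/h}\rho^{j-1}\le\frac1T.\tag{1}$$

The $\sigma_k$ are also the singular values of $P[F_0\ F_1\ \cdots]$. Truncating after $F_h$ gives the second bound in

$$\sigma_1\le b\tau,\qquad \sigma_k\le1/T\quad\text{for }k>m(h+1).\tag{2}$$

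## 3 Simplified Setting: A Fixed Clean Trajectory

We first fix the system and the record and let the horizon grow. Partial information then does not improve the exponent at all.

**Theorem 1.** Fix a controllable $(A_0,B_0)$ with $\|A_0\|<\rho$ and $\|B_0\|<b$, and any clean record of it. Suppose Assumptions 1–4 hold, with $L$ and $U$ at most polylogarithmic in $T$. Up to polylogarithmic factors and constants depending on the fixed system and record,

$$\mathcal R_T\asymp\begin{cases}\sqrt T,&\operatorname{rank}Z=n+m,\\ T^{2/3},&\operatorname{rank}Z<n+m.\end{cases}$$

If $n\ge3$, the same holds for $\mathcal R_T^{\rm obl}$.

The first claim is a special case of Theorem 2. Indeed, controllability makes $\Gamma$ invertible, so $\sigma_1=0$ exactly when $Z$ has full row rank. The second claim is derived in Section 6.

Full row rank is the condition for the record to identify the system [7], and it can be reached with $n+m$ samples [9]. Thus the excitation of order $L+2n$ in [1, Theorem 2] can be replaced by $n+m$ well-chosen samples, and by no record of $n+m-1$ samples. An algorithm may skip the identification step, but a fixed record that gives it the rate $\sqrt T$ must determine the model.

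## 4 Online Control with an Arbitrary Record

### 4.1 Estimation in the Missing Directions

We explore only those missing directions that are large enough to repay the effort. Let $k_*$ be the largest $k\ge1$ with $\sigma_kT\ge(kT)^{2/3}$, or $0$ if there is none. Let $Q$ hold the top $k_*$ left singular vectors of $P\Gamma^{1/2}$. Let $V\in\mathbb R^{m\times r_0}$ be an orthonormal basis of $\sum_{i<h}\operatorname{im}(F_i^\top PQ)$, so that $r_0\le hk_*$.

After $T_s=\lceil(k_*T)^{2/3}\rceil$ random inputs in $\operatorname{im}V$, we estimate $G_j=A^{j-1}B$ by

$$\hat G_j=A_0^{j-1}B_0(I-VV^\top)+\frac{r_0}{T_s}\sum_{t<T_s}x_{t+j}u_t^\top,\qquad1\le j\le h.\tag{3}$$

If $r_0=0$, the exploratory inputs and the last term are zero. Any $\hat G_j$ of norm above $b$ is scaled down to norm $b$.

### 4.2 Algorithm Design

Let $\hat{\boldsymbol w}_{t-1}$ be the projection of $x_t-\sum_{j=1}^h\hat G_ju_{t-j}$ onto the ball of radius $\tau$. Define

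$$\hat u_t(M)=\sum_{i=1}^LM^{(i)}\hat{\boldsymbol w}_{t-i},\qquad \hat c_t(M)=c_t\Big(\hat u_t(M),\ \hat{\boldsymbol w}_{t-1}+\sum_{j=1}^h\hat G_j\hat u_{t-j}(M)\Big).$$

**Algorithm 1.**

1. *Exploration.* For $t<T_s$, play $u_t=V\xi_t/\sqrt{r_0}$ with independent uniform $\xi_t\in\{\pm1\}^{r_0}$. Play $0$ for $h$ further steps, and compute (3).
2. *Commitment.* Start from $M_t=0$. At each remaining step, play $u_t=\hat u_t(M_t)$ and set $M_{t+1}=\operatorname{Proj}_{\mathbb M}(M_t-\lambda\nabla\hat c_t(M_t))$, where $\lambda=\sqrt{d/T}$.

**Lemma 4.1.** Under Assumptions 1–5, for every $\Theta\in\Sigma_{\mathcal D}$ and reactive costs, Algorithm 1 has expected regret $\tilde O(\sqrt{dT}+\max_k\Lambda_k)$.

## 5 Theoretical Analysis

Our main result is that no record allows a better guarantee.

**Theorem 2.** Under Assumptions 1–5, with reactive costs,

$$\mathcal R_T=\tilde\Theta\Big(\sqrt{dT}+\max_{k\ge1}\min\{\sigma_kT,\ (kT)^{2/3}\}\Big).$$

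The hidden factors are moderate. In particular, they do not depend on $n$, $m$ or $N$.

The lower bound is proved in three steps. First we place a hypercube of systems inside $\Sigma_{\mathcal D}$. Next we give all of them the same accumulated disturbance, so that each reference policy applies the same inputs in all of them, and only the learner's own probing reveals the vertex. Finally we choose costs that charge both for probing and for misjudging the vertex. The proofs are in Appendices A–D.

### 5.1 Systems That the Record Cannot Separate

Fix $k$ with $\sigma_k\ge1/T$, and let $r=\lceil k/(4h)\rceil$. For a sequence $f=(f_j)_{j\ge0}$, put

$$|f|_1=\sum_je^{j/h}\|f_j\|,\qquad |f|_2^2=\sum_je^{2j/h}\|f_j\|^2.$$

Then $|f|_2\le|f|_1$, and Young's inequality gives $|g*f|_p\le|g|_1|f|_p$ for $p=1,2$.

**Lemma 5.1.** There are a lag $j_*\le h$ and a matrix $Y=PY'\in\mathbb R^{(n+m)\times r}$ such that

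$$\|Y'\|\le1/\sigma_k,\qquad|(F_j^\top Y)_j|_1\le4h,\qquad\sigma_r(F_{j_*}^\top Y)\ge1/(2\sqrt h).$$

Set

$$H=10^3h^3,\qquad0<\eta\le\min\{\mu,1/(Hb\tau)\},\qquad\epsilon=\eta\Lambda_k/T .$$

Thus $\epsilon\le\eta\sigma_k\le1/H$ and $\epsilon^3T\le\eta^3k^2$. We choose $\eta$ last, and hidden factors do not depend on it until then. For a unit vector $v\in\mathbb R^n$, the hard systems are

$$\Theta_\alpha=[A_\alpha\ B_\alpha]=\Theta_0+\epsilon\,v\,(Y\alpha)^\top,\qquad\alpha\in\{\pm r^{-1/2}\}^r .$$

They lie in $\Sigma_{\mathcal D}$ by Lemma 2.1. Let $\alpha^i$ denote $\alpha$ with its $i$-th sign reversed.

**Lemma 5.2.** For each $\alpha$ there is an $\mathbb R^m$-valued sequence $\kappa^\alpha$ such that the noise-free state of $\Theta_\alpha$, started at zero, obeys

$$x^c_{t+1}=A_0x^c_t+B_0u_t+v\,(K_\alpha u)_t,\qquad(K_\alpha u)_t=\sum_{j\ge0}\langle\kappa_j^\alpha,u_{t-j}\rangle .$$

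Moreover:

- (i) $|\kappa^\alpha|_1\le8h\epsilon$ and $\|\kappa^\alpha_{j_*}-\epsilon F_{j_*}^\top Y\alpha\|\le8h^2\eta\epsilon$.
- (ii) For every $z\in\mathbb R^m$, $\sum_{i=1}^r|\langle\kappa^\alpha-\kappa^{\alpha^i},z\rangle|_2^2\le2^{10}h^2\epsilon^2\|z\|^2/r$.

Part (ii) says that the $r$ unknown signs share a single information budget. This holds although perturbing $A_0$ makes $\kappa^\alpha$ nonlinear in $\alpha$.

### 5.2 Disturbances and Estimation Errors

Besides $v$, the construction has the following parameters, which Sections 5.3 and 6 choose differently:

- a unit vector $q\in\mathbb R^n$, and $\gamma\in(0,1]$ with $1/\gamma$ moderate;
- a map $\pi$ with $-1\le\pi(t)<t$ that takes every $t<T$ to $-1$ in at most $h$ iterations;
- a matrix $J\in\mathbb R^{m\times r}$ with $\|J\|\le1$, such that $\Upsilon=J^\top F_{j_*}^\top Y$ has $\sigma_r(\Upsilon)\ge1/(4\sqrt h)$.

Define two $H$-periodic signals and the rescaled input:

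$$s_t=\tfrac14(1+\gamma\mathbf 1\{t\equiv0\bmod H\}),\qquad p_t=\mathbf 1\{t\equiv j_*\bmod H\}-\tfrac1H,\qquad\tilde u_t=u_t/s_t .$$

For $0\le j<T$, let $S^j_{-1}=0$, and let all increments $S^j_t-S^j_{\pi(t)}$ be independent $\mathcal N(0,\varsigma^2)$ variables, with $\varsigma=1/(4h^2)$. Let $\zeta_t$ be the result of clipping

$$\zeta'_t=\sum_{j=0}^te^{-j/h}s_{t-j}S^j_{t-j}$$

to $[-\frac14,\frac14]$. We prescribe the accumulated disturbance and derive the disturbance of $\Theta_\alpha$ from it:

$$\boldsymbol w_t=A_0\boldsymbol w_{t-1}+v\zeta_t+qs_{t+1},\qquad w_t=\boldsymbol w_t-A_\alpha\boldsymbol w_{t-1}.$$

This sequence does not depend on the inputs, and $\|w_t\|\le\frac34(1+\eta\tau)\le1$. Since $x_t=x_t^c+\boldsymbol w_{t-1}$,

$$x_{t+1}=A_0x_t+B_0u_t+qs_{t+1}+vy_t,\qquad y_t=\zeta_t+(K_\alpha u)_t.\tag{4}$$

The states therefore tell the learner exactly the scalars $y_t$.

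For $a\in\mathbb R^r$ with $\|a\|\le1$, take $M^{(1)}=Jaq^\top$, $M^{(2)}=-Jaq^\top A_0$, and all other blocks zero. This policy is in $\mathbb M$ and plays

$$u^a_0=0,\qquad u^a_t=(s_t+q^\top v\,\zeta_{t-1})Ja\quad(t\ge1).\tag{5}$$

Consider the linear costs

$$c^0_t(u,x)=\mathbf 1\{t\ge1\}\,p_{t-1}v^\top x-\mathbf 1\{t\le T-2\}\,p_tv^\top(A_0x+B_0u).$$

They do not involve $\alpha$, but their total along a trajectory does. Put $\phi_t=s_t\sum_{j\ge0}p_{t+j}\kappa^\alpha_j$. This sequence is $H$-periodic, with $\|\phi_t\|\le4h\epsilon$. Let $\beta_\alpha$ be the mean of $J^\top\phi_t$ over one period.

**Lemma 5.3.** For every input sequence bounded by $U$,

$$\sum_{t<T}c^0_t(u_t,x_t)=C+\sum_{t<T}\langle\phi_t,\tilde u_t\rangle+\tilde O(\epsilon),$$

where $C$ does not depend on the inputs. All partial sums of $J^\top\phi_t-\beta_\alpha$ have norm $\tilde O(\epsilon)$.

Thus the best $a$ in (5) depends on the direction of $\beta_\alpha$. The next lemma shows that finding this direction requires probing.

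**Lemma 5.4.** Let $\alpha$ be uniform. Let the inputs be any causal randomized function of the states, and let $\hat\beta\in\mathbb R^r$ be computed from the inputs and states. With probability at least $1/8$,

$$\mathcal E:=\sum_{t<T}\|\tilde u_t-\tilde u_{\pi(t)}\|^2>\epsilon T\qquad\text{or}\qquad\inf_{\omega\ge0}\|\omega\hat\beta-\beta_\alpha\|\ge\bar\epsilon:=\frac{\gamma\epsilon}{96H\sqrt h}.$$

### 5.3 Regret Decomposition and Final Result

The first term of Theorem 2 is present even if the system is known.

**Lemma 5.5.** $\mathcal R_T^{\rm obl}=\Omega(\sqrt{dT})$.

For the second term, we add to $c_t^0$ the reactive linear cost $u\mapsto\langle u_t,u\rangle$. Up to small errors, the regret is then at least half the input energy plus $T$ times an error in estimating $\beta_\alpha$. Lemma 5.4 forces one of the two to be large.

**Lemma 5.6.** If $\sigma_k\ge1/T$, then $\Lambda_k=\tilde O(\mathcal R_T+\sqrt T)$.

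If $\sigma_k<1/T$, then $\Lambda_k\le1$. Lemmas 5.5 and 5.6 therefore give $\sqrt{dT}+\max_k\Lambda_k=\tilde O(\mathcal R_T)$. Together with Lemma 4.1, this proves Theorem 2.

**Remark 5.1.** If $\Theta_0$ is controllable, then so is every $\Theta_\alpha$ for all but finitely many $\eta$. In that case the lower bounds survive the controllability assumption of [1].

### 5.4 Length and Accuracy of the Record

**Corollary 1.** Suppose Assumptions 1–5 hold and $j\ge1$. The system $\Theta_0$ has a clean record of length $mj$ for which

$$\mathcal R_T=\tilde O\Big(\sqrt{dT}+\min\{\|A_0\|^{j-1}T,\ (mT)^{2/3}\}\Big).$$

Conversely, let the state consist of at least $\max\{j,2\}$ blocks of size $m$. Let $B_0$ be the inclusion of the first block, and let $A_0$ shift each block to the next with gain $\rho_0\in(0,\rho)$. Then every clean record of length $mj$ satisfies the matching $\tilde\Omega$ bound.

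So about $m\log T/(2\log(1/\|A_0\|))$ samples give the known-model rate, even when far more are needed to identify the system.

**Corollary 2.** Fix a controllable $\Theta_0$ and $\mu$, and suppose Assumptions 1–5 hold with $\delta>0$. Put $\mathrm{SNR}=\sigma_{n+m}(Z)/\delta$. Up to moderate factors and constants depending on $\Theta_0$,

$$\mathcal R_T\asymp\sqrt T+\min\{T/\mathrm{SNR},\ T^{2/3}\}.$$

A perturbed record thus starts to improve the rate at $\mathrm{SNR}\approx T^{1/3}$. It is as good as the model from $\mathrm{SNR}\approx T^{1/2}$ on.

## 6 Lower Bounds with Oblivious Costs

### 6.1 Problem Formulation

An oblivious adversary cannot watch the learner probe. It can still charge for probing if the state retains a noise-free trace of past inputs.

**Assumption 6.** There is a nonzero $A_0$-invariant subspace $\mathcal I$ and an integer $\ell\ge1$ with $\sigma_\ell(\Pi B_0)\ge\mu$, where $\Pi$ is the orthogonal projector onto $\mathcal I^\perp$.

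### 6.2 Application of the Construction

We confine the noise to $\mathcal I$, and use $\Pi x_t$ to penalize changes of $\tilde u_t$. Taking $\pi$ from [15] then ensures that inputs with few changes reveal little. The details are in Appendix E.

**Theorem 3.** Under Assumptions 1–6,

$$\mathcal R^{\rm obl}_T=\tilde\Omega\Big(\sqrt{dT}+\max_{k\le\ell}\Lambda_k\Big).$$

If $\ell\ge m/3$, the formula of Theorem 2 holds for $\mathcal R^{\rm obl}_T$.

**Remark 6.1.** Every real matrix has an invariant subspace $\mathcal I$ of dimension one or two. This gives two cases.

- If $m\ge3$ and $\sigma_m(B_0)\ge\mu$, then Assumption 6 holds with $\ell=m-2\ge m/3$, because $B_0-\Pi B_0$ has rank at most two.
- If $n\ge3$ and $\Theta_0$ is controllable, then $\Pi B_0\ne0$, since otherwise all reachable states would lie in $\mathcal I$. After decreasing $\mu$, Assumption 6 holds with $\ell=1$. This completes the proof of Theorem 1.

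## 7 Conclusions

For stable systems with bounded inputs, the residual spectrum of a record determines its value in adversarial online control. Asymptotically, a clean record of a controllable system gives one of the two rates in [1], and a rank test decides which. At a finite horizon, it is optimal to explore the large missing directions and ignore the small ones.

We have not optimized the moderate factors. Our oblivious-cost bounds need Assumption 6, which excludes scalar states. Input-output records are also not treated.

## References

[1] Z. Liu and Y. Chen. Data-driven adversarial online control for unknown linear systems. arXiv:2308.08138, 2023.

[2] J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 2005.

[3] N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh. Online control with adversarial disturbances. *ICML*, 2019.

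[4] E. Hazan, S. Kakade and K. Singh. The nonstochastic control problem. *ALT*, 2020.

[5] M. Simchowitz, K. Singh and E. Hazan. Improper learning for non-stochastic control. *COLT*, 2020.

[6] A. Cassel, A. Cohen and T. Koren. Rate-optimal online convex optimization in adaptive linear control. arXiv:2206.01426, 2022.

[7] H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel. Data informativity: a new perspective on data-driven analysis and control. *IEEE Trans. Automatic Control*, 2020.

[8] H. J. van Waarde, M. K. Camlibel and M. Mesbahi. From noisy data to feedback controllers: nonconservative design via a matrix S-lemma. *IEEE Trans. Automatic Control*, 2022.

[9] H. J. van Waarde. Beyond persistent excitation: online experiment design for data-driven modeling and control. *IEEE Control Systems Letters*, 2022.

[10] M. K. Camlibel, H. J. van Waarde and P. Rapisarda. The shortest experiment for linear system identification. arXiv:2407.12509, 2024.

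[11] A. Peregudin and N. T. Dinh. Minimal experiments for robust stabilization: information, spectral geometry, and duration. arXiv:2610.02187, 2026.

[12] M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

[13] I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

[14] Zhaobo Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

[15] O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

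## Appendix A: Technical Lemmas

**Lemma A.1** ([18]). Run projected gradient descent with step $\lambda$, from the origin, on a closed convex set containing it. On any sequence of at most $T$ convex $G$-Lipschitz functions, its regret against a point $M$ of the set is at most $\|M\|_F^2/(2\lambda)+\lambda G^2T/2$.

**Lemma A.2** (Assouad's lemma with Pinsker's inequality [16]). Suppose $\frac1r\sum_i\mathrm{KL}(\mathbb P_\alpha\|\mathbb P_{\alpha^i})\le\frac12$ for every vertex $\alpha$. Under the uniform prior, every estimator gets at least $r/4$ signs wrong in expectation.

**Lemma A.3** ([15, Lemma 2], with indices shifted by one). There is a map with $-1\le\pi(t)<t$ for $0\le t<T$ such that the following two quantities are at most $\lfloor\log_2T\rfloor+1\le h$:

- the number of iterations that take any $t$ to $-1$;
- the number of intervals $(\pi(t),t]$ that contain any given integer.

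**Lemma A.4.** In the lower bounds, it suffices to use convex costs with a common moderate Lipschitz constant.

*Proof.* Divide the costs by that constant. If they are not differentiable, mollify them on an arbitrarily small scale. All trajectories with inputs bounded by $U$ stay in a fixed ball, so we may add constants that make each cost at least $1$ on this ball. Finally, compose with the function equal to $0$ for $s\le-1$, to $(s+1)^2/4$ for $|s|\le1$, and to $s$ for $s\ge1$. The resulting costs satisfy Assumption 3. The regret of every input sequence is divided by a moderate factor, up to an arbitrarily small error. ∎

## Appendix B: Proof of Lemma 4.1

All inputs and states have moderate norm, so each step contributes $\tilde O(1)$ to the regret. We may therefore assume $d=\min\{m,n\}$ and $T>T_s+2h$.

*Unexplored directions.* By Lemma 2.1 and induction on $j$,

$$G_j-A_0^{j-1}B_0=\sum_{i<j}A^{j-1-i}\,\Xi PF_i .$$

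For $i<h$ we have $Q^\top PF_i(I-VV^\top)=0$. Since $F_iF_i^\top\preceq\Gamma$, we also have $\|(I-QQ^\top)PF_i\|\le\sigma_{k_*+1}$. Hence, for $j\le h$,

$$\|(G_j-A_0^{j-1}B_0)(I-VV^\top)\|\le5b\tau\sigma_{k_*+1}.$$

*Explored directions.* Substitute $x_{t+j}=\boldsymbol w_{t+j-1}+\sum_iG_iu_{t+j-i}$ into the last term of (3), and subtract $G_jVV^\top$. The result is $r_0/T_s$ times the sum over $t<T_s$ of the families

$$\boldsymbol w_{t+j-1}u_t^\top,\qquad G_j(u_tu_t^\top-VV^\top/r_0),\qquad G_iu_{t+j-i}u_t^\top\quad(i\ne j).$$

Within each family, distinct terms are orthogonal in $L^2$ for the Frobenius inner product. For the third kind, this is because the largest time index in the inner product occurs only once. The terms have $L^2$ norms at most $\tau$, $\|G_j\|$ and $\|G_i\|$, respectively. The total $L^2$ error is therefore at most $r_0(1+b)\tau/\sqrt{T_s}$.

Rescaling $\hat G_j$ at most doubles its error. Put $\hat G_j=0$ for $j>h$ and $\Delta=\sum_j\|\hat G_j-G_j\|$. By (1),

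$$T\,\mathbb E\Delta=\tilde O\big((k_*T)^{2/3}+\sigma_{k_*+1}T+1\big).$$

*Commitment.* The inputs have norm at most $L\tau\le U$, and $\|\hat{\boldsymbol w}_t-\boldsymbol w_t\|\le U\Delta$. So $|\hat c_t(M)-c_t(u_t^M,x_t^M)|=\tilde O(\Delta)$, uniformly on $\mathbb M$.

Each $\hat c_t$ is convex and $\tilde O(1)$-Lipschitz in the Frobenius norm. Hence $\|M_{t+1}-M_t\|_F=\tilde O(\lambda)$, which gives $|c_t(u_t,x_t)-\hat c_t(M_t)|=\tilde O(\Delta+\lambda)$ for $t\ge T_s+2h$.

On $\mathbb M$ we have $\|M\|_F^2\le Ld$. Lemma A.1 now gives, for every realized cost sequence,

$$\mathtt{rgt}_T=\tilde O(T_s+\sqrt{dT}+T\Delta).$$

By the definition of $k_*$, we have $\sigma_{k_*+1}T=\Lambda_{k_*+1}$, and $(k_*T)^{2/3}=\Lambda_{k_*}$ if $k_*\ge1$. ∎

## Appendix C: Proofs for Sections 5.1 and 5.2

### C.1 Proof of Lemma 5.1

Let $q_1,\dots,q_k$ be the top left singular vectors of $P\Gamma^{1/2}$, and put $Y_0=P[q_1/\sigma_1\ \cdots\ q_k/\sigma_k]$. Then $Y_0^\top\Gamma Y_0=I_k$. Consequently $\|F_j^\top Y_0\|\le1$ and $\sum_j\|F_j^\top Y_0\|_F^2=k$.

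Since $\|Y_0\|\le T$, (1) gives $\sum_{j>h}e^{j/h}\|F_j^\top Y_0\|\le1$. It follows that $|(F_j^\top Y_0)_j|_1\le e(h+1)+1\le4h$. It also follows that the lags $j>h$ contribute at most $k/4$ to the sum of squares. So some $j_*\le h$ has $\|F_{j_*}^\top Y_0\|_F^2\ge k/(2h)$.

This matrix has at most $k$ singular values, each at most $1$. Those below $1/(2\sqrt h)$ contribute at most $k/(4h)$ to its squared Frobenius norm. Hence at least $r$ of them are at least $1/(2\sqrt h)$. Multiply $Y_0$ on the right by the top $r$ right singular vectors to obtain $Y$. ∎

### C.2 Proof of Lemma 5.2

Let $C_0=0$ and $C_j=(A_0^{j-1}v;0)$, so that $|C|_1\le h$ by (1). For $a\in\mathbb R^r$, define $f^a_j=\epsilon F_j^\top Ya$ and $g^a_j=\epsilon C_j^\top Ya$. Then

$$|f^\alpha|_1\le4h\epsilon,\qquad|g^\alpha|_1\le h\eta\le\tfrac12.$$

The equation $\kappa^\alpha=f^\alpha+g^\alpha*\kappa^\alpha$ therefore has a unique solution. It satisfies $|\kappa^\alpha|_1\le8h\epsilon$ and $|\kappa^\alpha-f^\alpha|_1\le8h^2\eta\epsilon$, which is (i).

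Put $\chi_t=\epsilon(Y\alpha)^\top(x^c_t;u_t)$. Then $x^c_{t+1}=A_0x^c_t+B_0u_t+v\chi_t$, so $(x^c;u)=F*u+C*\chi$. Thus $\chi=(f^\alpha)^\top*u+g^\alpha*\chi$. As $g_0^\alpha=0$, the only solution is $\chi=K_\alpha u$.

For (ii), let $a_i=\alpha-\alpha^i=\pm2r^{-1/2}e_i$ and $D_i=\langle\kappa^\alpha-\kappa^{\alpha^i},z\rangle$. Subtracting the two defining equations gives

$$D_i=a_i^\top\psi+g^{\alpha^i}*D_i,\qquad\psi=\epsilon Y^\top Fz+(\epsilon Y^\top C)*\langle\kappa^\alpha,z\rangle .$$

The $\mathbb R^r$-valued sequence $\psi$ does not depend on $i$, and

$$|\psi|_2\le|\psi|_1\le(4h\epsilon+8h^2\eta\epsilon)\|z\|\le8h\epsilon\|z\|.$$

Young's inequality gives $|D_i|_2\le2|a_i^\top\psi|_2$. Hence $\sum_i|D_i|_2^2\le(16/r)|\psi|_2^2$, which is (ii). ∎

### C.3 Proof of Lemma 5.3

By (4), the total cost is

$$\sum_{t\le T-2}p_tv^\top(x_{t+1}-A_0x_t-B_0u_t)=C+\sum_{t<T}\Big\langle\sum_{j\le T-2-t}p_{t+j}\kappa_j^\alpha,\ u_t\Big\rangle .$$

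Extending the inner sum to all $j\ge0$ changes the value by at most $U\sum_j(j+1)\|\kappa_j^\alpha\|\le Uh|\kappa^\alpha|_1=\tilde O(\epsilon)$.

The sequence $J^\top\phi_t-\beta_\alpha$ is $H$-periodic, has mean zero, and is bounded by $8h\epsilon$. Its partial sums are therefore bounded by $8Hh\epsilon$. ∎

### C.4 Proof of Lemma 5.4

*From signs to directions.* We have

$$\Big\|\sum_jp_j\kappa_j^\alpha-\kappa_{j_*}^\alpha\Big\|\le\big(H^{-1}+e^{-H/h}\big)|\kappa^\alpha|_1\le\frac{16h^2\epsilon}H .$$

Since $p$ has mean zero, $\beta_\alpha=\frac\gamma{4H}J^\top\sum_jp_j\kappa_j^\alpha$. With Lemma 5.2(i) and $\eta\le1/H$, this gives

$$\Big\|\frac{4H}{\gamma\epsilon}\beta_\alpha-\Upsilon\alpha\Big\|\le\frac{24h^2}{H}\le\frac1{24\sqrt h}.\tag{6}$$

In particular $\beta_\alpha\neq0$.

Estimate the signs of $\alpha$ by those of $\Upsilon^{-1}\hat\beta$, breaking ties arbitrarily. If at least $r/8$ signs are wrong, then $\|\omega\Upsilon^{-1}\hat\beta-\alpha\|\ge1/3$ for all $\omega\ge0$. Hence $\|\omega\hat\beta-\Upsilon\alpha\|\ge1/(12\sqrt h)$ for all $\omega\geq0$, and (6) yields the second alternative of the lemma.

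*Removing the clipping.* Each $\zeta_t'$ is a centered Gaussian of variance at most $\varsigma^2h^2/4$. So clipping occurs with probability at most $2Te^{-2h^2}\le1/100$. Since $1/7-1/100>1/8$, it suffices to obtain probability $1/7$ with $\zeta'$ in place of $\zeta$. The learner is extended arbitrarily to any new histories.

*Stopping.* Stop the learner, with an arbitrary output, if its next input would make the running sum in $\mathcal E$ exceed $\epsilon T$. This changes nothing on the event $\{\mathcal E\le\epsilon T\}$. It therefore suffices to show that the stopped learner gets at least $r/8$ signs wrong with probability at least $1/7$.

*Information.* After $u_t$ is played, reveal the numbers

$$o^j_t=S^j_t+e^{j/h}\langle\kappa_j^\alpha,\tilde u_t\rangle,\qquad0\le j<T,$$

and set $o^j_{-1}=0$. They determine the states, because $y_t=\sum_{j\le t}e^{-j/h}s_{t-j}o^j_{t-j}$.

Given the past and the learner's coins, the differences $o^j_t-o^j_{\pi(t)}$ are independent Gaussians. Their variance is $\varsigma^2$ and their means are $e^{j/h}\langle\kappa^\alpha_j,\tilde u_t-\tilde u_{\pi(t)}\rangle$. Let $\mathbb P_\alpha$ be the law of the stopped transcript. The chain rule and Lemma 5.2(ii) give

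$$\frac1r\sum_i\mathrm{KL}(\mathbb P_\alpha\|\mathbb P_{\alpha^i})\le\frac{2^{10}h^2\epsilon^2\cdot\epsilon T}{2\varsigma^2r^2}\le2^{17}h^8\eta^3\le\frac12 .$$

Here we used $\epsilon^3T\le\eta^3k^2$, $k\le4hr$ and $\eta\le1/H$. By Lemma A.2, the fraction of wrong signs has mean at least $1/4$. Being at most $1$, it is at least $1/8$ with probability at least $1/7$. ∎

## Appendix D: Proofs for Sections 5.3 and 5.4

### D.1 Proof of Lemma 5.5

Use the system $\Theta_0$. Let $d'=\min\{m,n,T-1\}\ge d/2$ and $i(t)=1+(t\bmod d')$. Prescribe $\boldsymbol w_t=e_{i(t)}/2$, which gives $\|w_t\|\le1$. Take $c_0=0$ and $c_t(u,x)=\xi_te_{i(t-1)}^\top u$ for $t\ge1$, with independent uniform signs $\xi_t$.

The learner's expected cost is zero. The best diagonal $M^{(1)}$ has cost $-\frac12\sum_{i\le d'}|\sum_{t:\,i(t-1)=i}\xi_t|$. Each inner sum has at least $\lfloor(T-1)/d'\rfloor\ge1$ terms. Khintchine's inequality gives expected regret $\Omega(\sqrt{dT})$. ∎

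### D.2 Proof of Lemma 5.6

Take any unit $v$, and set $q=v$, $\gamma=1$ and $\pi\equiv-1$. Let $J$ be an orthonormal basis of $\operatorname{im}(F_{j_*}^\top Y)$. Each Gaussian increment enters at most one $\zeta_t$, so the $\zeta_t$ are independent and centered. Use the costs

$$c_t(u,x)=c_t^0(u,x)+\langle u_t,u\rangle .$$

They are known functions of the learner's inputs, so they reveal nothing and Lemma 5.4 applies. Put $E=\sum_t\|u_t\|^2\ge\mathcal E/16$. We drop the common constant $C$ of Lemma 5.3.

The learner's total cost is at least

$$E-16h\epsilon\sqrt{TE}-\tilde O(\epsilon)\ge\tfrac34E-256h^2\epsilon^2T-\tilde O(\epsilon).$$

By (4), (5) and Lemma 5.3, the policy $a$ has total cost $\langle a,X+T\beta_\alpha-X'+X''\rangle+\tilde O(\epsilon)$, where

$$X=J^\top\sum_{t\ge1}(s_t+y_{t-1})u_t,\qquad X'=J^\top\sum_{t\ge1}(K_\alpha u)_{t-1}u_t,\qquad X''=J^\top\sum_{t\ge1}\frac{\zeta_{t-1}}{s_t}\phi_t .$$

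The vector $X$ can be computed from the inputs and states. The Cauchy–Schwarz and Young inequalities give $\|X'\|\le8h\epsilon E\le E/4$. Independence gives $\mathbb E\|X''\|\le4h\epsilon\sqrt T$. Minimizing over $\|a\|\le1$, we obtain

$$\mathtt{rgt}_T\ge\tfrac12E+\|X+T\beta_\alpha\|-\|X''\|-256h^2\epsilon^2T-\tilde O(\epsilon).$$

Apply Lemma 5.4 with $\hat\beta=-X$ and $\omega=1/T$. With probability at least $1/8$, the first two terms sum to at least $\min\{\epsilon T/32,\bar\epsilon T\}=\bar\epsilon T$. They are always nonnegative, so

$$\mathbb E\,\mathtt{rgt}_T\ge\bar\epsilon T/8-256h^2\epsilon^2T-\tilde O(\sqrt T).$$

The ratio $\epsilon/\bar\epsilon$ is moderate and independent of $\eta$, and $\epsilon\le\eta b\tau$. We can therefore choose $\eta$, with $1/\eta$ moderate, so that $256h^2\epsilon^2\le\bar\epsilon/16$. Then $\mathbb E\,\mathtt{rgt}_T\ge\tilde\Omega(\Lambda_k)-\tilde O(\sqrt T)$.

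Some $\alpha$ and some disturbance sequence attain at least this average. Lemma A.4 completes the proof. ∎

### D.3 Proof of Corollaries 1 and 2

For the upper bound in Corollary 1, start at rest. Apply $e_i$ at time $(i-1)j$ for $i=1,\dots,m$, and zero at all other times. Let $D$ be the $m\times m$ shift with $De_i=e_{i-1}$ and $De_1=0$.

For $l<j$, the columns of $Z$ at times congruent to $l$ modulo $j$ form the matrix $\sum_{i\ge0}F_{l+ij}D^i$. Since $PZ=0$, we get $\|PF_l\|\le\sum_{i\ge1}\|F_{l+ij}\|$. Therefore

$$\sigma_1\le\sum_{l\ge0}\|PF_l\|\le2\sum_{l\ge j}\|F_l\|\le2b\tau\|A_0\|^{j-1}.$$

By (2), $\max_k\Lambda_k\le\min\{\sigma_1T,(2mhT)^{2/3}\}$. Theorem 2 gives the bound.

For the block shift, the singular values of $\Gamma^{1/2}$ are $1,1,\rho_0,\rho_0^2,\dots$, each listed value occurring $m$ times. The projector $I-P$ has rank at most $mj$. Hence $\sigma_m\ge\sigma_{m+mj}(\Gamma^{1/2})=\rho_0^{j-1}$. Theorem 2 with $k=m$ gives the lower bound.

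For Corollary 2, $\Gamma$ is a fixed invertible matrix, so $\sigma_1\asymp\|P\|=(1+\mathrm{SNR}^2)^{-1/2}$. Also $\Lambda_1\le\max_k\Lambda_k\le(n+m)^{2/3}\Lambda_1$. Apply Theorem 2. ∎

## Appendix E: Proof of Theorem 3

Fix $k\le\ell$ with $\sigma_k\ge1/T$. Take unit vectors $v\in\mathcal I$ and $q\in\mathcal I^\perp$, set $\gamma=1/(4\tau^2)$, and take $\pi$ from Lemma A.3. Write $\bar A=\Pi A_0=\Pi A_0\Pi$ and $\bar B=\Pi B_0$.

*Choice of $J$.* Let $V_1$ be an orthonormal basis of $\operatorname{im}(F_{j_*}^\top Y)$. Let $V_2$ be an orthonormal basis of the span of the top $r$ right singular vectors of $\bar B$. By a singular value decomposition, the bases can be chosen so that $V_1^\top V_2$ is diagonal and nonnegative.

Put $J=(V_1+V_2)/2$. Then $\|J\|\le1$ and $V_1^\top J=V_2^\top J\succeq I/2$. So $\sigma_r(\Upsilon)\ge1/(4\sqrt h)$, as required, and $\sigma_r(\bar BJ)\ge\mu/2$.

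*The costs.* By (4) and $\Pi v=0$, the vector $\bar x_t=\Pi x_t-\sum_{j<t}s_{t-j}\bar A^jq$ obeys

$$\bar x_{t+1}=\bar A\bar x_t+\bar Bu_t$$

for every $\alpha$ and every noise realization. Let $\Psi_t=\sum_{j=1}^ts_{t-j}\bar A^{j-1}\bar BJ$.

For $t\ge1$, the matrix $4\sum_{j=1}^ts_{t-j}\bar A^{j-1}$ is within $\gamma\tau=1/(4\tau)$ of $(I-\bar A^t)(I-\bar A)^{-1}$. The latter has smallest singular value at least $1/(2\tau)$. Hence

$$\sigma_r(\Psi_t)\ge\mu/(32\tau)\qquad(t\ge1).\tag{7}$$

Let $c_t$ be $c_t^0$ plus the distance from $(u;\bar x)$ to the convex set $\{(s_tJa;\Psi_ta):\|a\|\le1\}$. Here $\bar x$ is the affine function of $x$ defined above. These costs are convex, deterministic and independent of $\alpha$, with a moderate Lipschitz constant.

*Probing is penalized.* Let $\varrho_t$ be the distance paid by the learner, let $a_t$ attain it, and put $\mathcal P=\sum_t\varrho_t$. Then $\|\tilde u_t-Ja_t\|\le4\varrho_t$. Since $\Psi_{t+1}=\bar A\Psi_t+s_t\bar BJ$,

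$$\|\Psi_{t+1}(a_{t+1}-a_t)\|\le\varrho_{t+1}+2b\varrho_t .$$

By (7), $\sum_t\|a_{t+1}-a_t\|=\tilde O(\mathcal P)$. Using $\|\tilde u_t\|\le4U$ and Lemma A.3,

$$\mathcal E\le8Uh\sum_{t<T}\|\tilde u_t-\tilde u_{t-1}\|=\tilde O(1+\mathcal P).\tag{8}$$

*Regret.* Let $\bar a=\frac1T\sum_ta_t$, and drop the constant $C$. By Lemma 5.3 and summation by parts, the learner's total cost is

$$\mathcal P+T\langle\beta_\alpha,\bar a\rangle+\tilde O(\epsilon)(1+\mathcal P).$$

Since $q\perp v$, the policy (5) plays $s_tJa$ at every time except $t=0$. It therefore pays total distance at most $1+b\tau$, and its total cost is $T\langle\beta_\alpha,a\rangle+\tilde O(1)$.

Take $a=-\beta_\alpha/\|\beta_\alpha\|$. Choose $\eta$, with $1/\eta$ moderate, so that the factor $\tilde O(\epsilon)$ above is at most $1/2$ in absolute value. Using $\|\bar a\|\le1$,

$$\mathtt{rgt}_T+\tilde O(1)\ \ge\ \frac{\mathcal P}2+T\big(\|\beta_\alpha\|+\langle\beta_\alpha,\bar a\rangle\big)\ \ge\ \frac{\mathcal P}2+T\,\frac{\big\|\,\|\beta_\alpha\|\,\bar a+\beta_\alpha\big\|^2}{2\|\beta_\alpha\|}.$$

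Both terms on the right are nonnegative. Apply Lemma 5.4 with $\hat\beta=-\bar a$.

- In the first alternative, (8) gives $1+\mathcal P=\tilde\Omega(\epsilon T)$.
- In the second, take $\omega=\|\beta_\alpha\|\le4h\epsilon$. The last term is then at least $T\bar\epsilon^2/(8h\epsilon)=\tilde\Omega(\epsilon T)$.

Averaging and Lemma A.4 give $\Lambda_k=\tilde O(\mathcal R_T^{\rm obl}+1)$. This also holds when $\sigma_k<1/T$, as then $\Lambda_k\le1$. With Lemma 5.5, the first claim follows.

Finally, let $\ell\ge m/3$. For $\ell<k\le m(h+1)$ we have $k\le6h\ell$, so $\Lambda_k\le(6h)^{2/3}\Lambda_\ell$. For larger $k$, (2) gives $\Lambda_k\le1$. The lower bound therefore matches Lemma 4.1. ∎
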